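# Spectral Exponents of Deep Random Networks on Power-Law Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of neural scaling laws assume that the eigenvalues of a feature covariance decay like a power. A power law $j^{-\alpha}$ in the data is known to survive one polynomial layer, while experiments with deep networks show slopes that flatten from layer to layer. We determine the exact exponent at every depth of an infinitely wide random network with Gaussian inputs, with and without normalization.

On normalized inputs, the exponent of every dot-product kernel is an explicit function of its radius of convergence. For normalized erf and GELU networks it lies strictly between $1$ and $\alpha$. As the depth $L$ grows, it stays away from $1$ in the ordered phase, approaches $1$ like $L^{-1/\alpha}$ at the edge of chaos, and approaches $1$ exponentially fast in the chaotic phase. Without normalization, depth enters only through the largest Jacobian gain, and the same activations preserve $\alpha$ at every depth. These formulas give the optimal scaling exponent for learning a deep random teacher.

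**Keywords:** scaling laws; kernel spectra; deep random networks; normalization; Gaussian measures.

## 1 Introduction

We ask how the eigenvalue decay of a data covariance changes as the data pass through a random network. Section 1.1 reviews earlier work, Section 1.2 states the results, and Section 1.3 describes their scope. Notation is fixed in Section 1.4.

### 1.1 Motivation and literature review

#### 1.1.1 Scaling laws and kernel spectra

Learning rates for kernel methods are usually derived from a *capacity condition*, which asks that the kernel eigenvalues be $O(j^{-\beta})$ (Caponnetto and De Vito, 2007). The same hypothesis underlies solvable models of neural scaling laws (Maloney et al., 2022; Bahri et al., 2024). It is motivated by the power-law covariance spectra of natural data. To turn this motivation into a prediction, one must compute $\beta$ from the data and the architecture.

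#### 1.1.2 Power-law data in one layer

A linear random sketch preserves the exponent of the data (Lin et al., 2024). Wortsman and Loureiro (2025) showed that polynomial inner-product kernels do so on Gaussian data. The closest work to ours is Paquette et al. (2026). For one random layer with a polynomial activation of degree $q$, they prove that the $j$th eigenvalue has order $(\log^{q-1}(j+1)/j)^\alpha$, for $j$ up to the width divided by logarithmic factors. They leave non-polynomial activations open.

#### 1.1.3 Depth and normalization

Paquette et al. (2026) also ask whether the exponent persists across layers. In their experiments, random multilayer perceptrons flatten it layer by layer. As they point out, logarithmic corrections can produce a drift of the same size, so the experiments do not settle the question. A one-layer theorem cannot simply be iterated, because the output of a nonlinear layer is no longer Gaussian.

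For uniform data on a sphere of fixed dimension, the eigenvalue decay of ReLU kernels does not depend on depth (Bietti and Bach, 2021). Murray et al. (2023) relate such decay to the power series of the kernel. In those results the ambient dimension sets the rate. Here the dimension is infinite and only the covariance limits the complexity of the data.

We use the standard description of wide networks by iterated kernels (Daniely et al., 2016; Lee et al., 2018), its branching-process interpretation (Liang and Tran-Bach, 2022), and the distinction between ordered and chaotic phases (Poole et al., 2016).

### 1.2 Contributions

Let $\mu$ be the centered Gaussian measure on $\ell^2$ whose coordinates are independent with variances

$$\lambda_1\ge\lambda_2\ge\dots>0,\qquad \lambda_i\sim c\,i^{-\alpha},\qquad c>0,\ \alpha>1 .$$

For a positive semidefinite kernel $K$, let $m_1(K)\ge m_2(K)\ge\cdots$ be the eigenvalues of its integral operator on $L^2(\mu)$. Its *spectral exponent* is the best exponent in the capacity condition:

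$$\beta(K):=\sup\{\beta: m_j(K)=O(j^{-\beta})\}.$$

Fix a nonconstant Lipschitz activation $\sigma$, a weight scale $g>0$ and a bias scale $b\ge0$. An infinitely wide layer maps a kernel $K$ to

$$(\mathcal TK)(x,y):=\mathbb E\,\sigma(u(x))\sigma(u(y)),$$

where $u$ is a centered Gaussian process with covariance $g^2K+b^2$. We study two architectures.

- The *plain* network has $K_0(x,y)=\langle x,y\rangle$ and $K_l=\mathcal TK_{l-1}$.
- The *normalized* network rescales the input of every layer to unit norm. With $\bar x=x/|x|$, it has $\bar K_0(x,y)=\langle\bar x,\bar y\rangle$, and $\bar K_l$ is $\mathcal T\bar K_{l-1}$ divided by its constant diagonal value. Thus $\bar K_L=\kappa^{\circ L}(\langle\bar x,\bar y\rangle)$ for a probability generating function $\kappa$.

Both answers are expressed through one function. For $1/\alpha<p\le1$ and $0<z\le1$, put

$$\Psi(p,z):=\int_0^\infty(2z\cosh v-2)_+^{1/\alpha}\Big(\frac1{e^{pv}-1}-\frac1{e^v-1}\Big)dv-\frac{\pi\,(2-2z)^{1/\alpha}}{2\sin(\pi/\alpha)} .\tag{1.1}$$

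*1.* In Section 3 we compute the exponent of every dot-product kernel on normalized data.

**Result 1 (Radius of convergence, Theorem 3.1).** *Let $f$ be a nonconstant power series with nonnegative summable coefficients and radius of convergence $\rho$. The exponent of $f(\langle\bar x,\bar y\rangle)$ is $1$ if $\rho=1$ and $\alpha$ if $\rho=\infty$. Otherwise it is the unique $\beta\in(1,\alpha)$ with $\Psi(1/\beta,1/\rho)=0$.*

*2.* Following the radius through the layers gives the dependence on depth.

**Result 2 (Normalized networks, Theorem 3.3).** *Suppose that $\kappa$ has radius in $(1,\infty)$, as it does for erf and GELU. Let $\chi=\kappa'(1)$. If $\chi<1$, then $\beta(\bar K_L)$ converges to a limit greater than $1$. If $\chi\ge1$, it decreases strictly at every layer. The difference $\beta(\bar K_L)-1$ has order $L^{-1/\alpha}$ for $\chi=1$ and order $\chi^{-L/\alpha}$ for $\chi>1$.*

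*3.* In Section 4 we treat plain networks. A number $A\in[0,\infty]$ measures the growth of the derivatives of $\sigma$, and $G_L$ is the largest mean squared Jacobian gain up to layer $L$.

**Result 3 (Plain networks, Theorem 4.2).** *Under Assumption 4.1, the exponent of $K_L$ is $\alpha$ if $A=0$ and $1$ if $A=\infty$. Otherwise it solves $\Psi(1/\beta,1)=\alpha(cAG_L)^{-1/\alpha}$.*

For common activations, the exponents at depth $L\ge1$ are as follows.

| Activation | Plain | Normalized |
|---|---|---|
| sine | $\alpha$ | $\alpha$ |
| erf, GELU | $\alpha$ | in $(1,\alpha)$, given by Theorem 3.3 |
| tanh, sigmoid, softplus, SiLU | $1$ if $\alpha<2$; (4.9) if $\alpha=2$; $\alpha$ if $\alpha>2$ | $1$ |
| ReLU | $1$ | $1$ |

Section 5 converts these exponents into learning rates.

### 1.3 Limitations and future work

The results concern infinite width, Gaussian data and untrained weights. They describe the limit $j\to\infty$ at fixed depth and do not predict slopes fitted over short ranges of $j$.

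We prove the two-sided form $m_j=j^{-\beta+o(1)}$ for normalized erf and GELU networks, and whenever $\beta=\alpha$. In the other cases of the table we determine $\beta(K)$ as defined above.

Normalization here is exact, with no stabilizing constant in the denominator. This matters because inputs of small norm drive Result 1. The crossovers caused by such a constant, or by finite width, remain to be studied.

### 1.4 Basic notation

All kernels are positive semidefinite, have measurable feature maps into separable Hilbert spaces, and have integrable diagonals. We write $K\preceq K'$ if $K'-K$ is positive semidefinite. For a finite measure $\nu$, let $Z_p(K,\nu)$ be the sum of the $p$th powers of the eigenvalues of $K$ on $L^2(\nu)$. Then

$$1/\beta(K)=\inf\{p>0:Z_p(K,\mu)<\infty\}.$$

We set

$$P_k(x,y):=\langle\bar x,\bar y\rangle^k,\qquad w_k(y):=e^{-y}y^k/k!.$$

For a set $E$ of radii, $\mu_E$ is the restriction of $\mu$ to $\{|x|\in E\}$, and $|E|$ is its Lebesgue measure. The variable $\xi$ is standard normal. Constants $C,c'>0$ may change between lines and may depend on parameters that have been fixed.

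## 2 Isotropic kernels and Mehler kernels

We split network kernels into the homogeneous parts $P_k$ and compare each part with a kernel whose spectrum is explicit.

### 2.1 Preliminaries

**Lemma 2.1.** *Let $0<p<1$.*

(i) *$Z_p(K,\nu)$ is nondecreasing, homogeneous of degree $p$ and countably subadditive in each of $K$ and $\nu$. Moreover, $Z_p(\omega(x)K(x,y)\omega(y),\nu)=Z_p(K,\omega^2\nu)$.*

(ii) *$Z_p(KK',\nu)\ge Z_p(K,K'(x,x)\nu(dx))$. In particular, $Z_p(P_k,\nu)$ is nondecreasing in $k$.*

*Proof.* If $\Phi$ is a feature map of $K$, the integral operator has the same nonzero eigenvalues as $\int\Phi\otimes\Phi\,d\nu$. The first operator is linear in $K$ and the second in $\nu$. Part (i) follows from the min–max principle and the inequality $\operatorname{tr}(S+T)^p\le\operatorname{tr}S^p+\operatorname{tr}T^p$ for positive operators (McCarthy, 1967).

Part (ii) is the operator form of a majorization result of Bapat and Sunder (1985). By (i) we may assume $K'(x,y)=\sum_n\psi_n(x)\psi_n(y)$ with $\sum_n\psi_n^2=1$. Let $(e_i)$ and $(f_j)$ be complete orthonormal eigenbases for $K$ and $KK'$, with eigenvalues $m_i$ and $m_j'$. Then

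$$m_j'=\sum_iQ_{ji}m_i,\qquad Q_{ji}:=\sum_n\langle\psi_nf_j,e_i\rangle^2 .$$

By Parseval's identity, all row and column sums of $Q$ equal one. Jensen's inequality gives $\sum_j(m_j')^p\ge\sum_im_i^p$. ∎

The next lemma is the concentration step of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998).

**Lemma 2.2.** *Let $\nu_N$ be measures on $\mathbb R$ such that $N^{-1}\log\int e^{ht}\nu_N(dt)\to F(h)\in\mathbb R$ for $h$ near $0$. If $F$ is differentiable at $0$, then for every $\varepsilon>0$,*

$$\nu_N\{t:|t-F'(0)N|\le\varepsilon N\}=e^{NF(0)+o(N)}.$$

*Proof.* Markov's inequality bounds the two tails by $\exp\big(N[F(\pm h)\mp hF'(0)-h\varepsilon+o(1)]\big)$. For small $h>0$, this is exponentially smaller than the total mass. ∎

We need two more elementary facts. Stirling's bound and $\log t\le t-1$ give

$$w_k(y)\ge e^{-1}(k+1)^{-1/2}e^{-(k-y)^2/y}\qquad(k\ge0,\ y>0).\tag{2.1}$$

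With $\tau_0:=1/(4\lambda_1)$, we have

$$e^{\tau_0|x|^2}\mu(dx)=C\mu'(dx),\tag{2.2}$$

where $\mu'$ is Gaussian with variances $\lambda_i/(1-2\tau_0\lambda_i)\sim c\,i^{-\alpha}$. Every result proved for $\mu$ therefore applies to $\mu'$.

### 2.2 The structure of network kernels

Call a kernel *isotropic* if, for $x,y\ne0$,

$$K(x,y)=\sum_{k\ge0}\langle\varphi_k(|x|),\varphi_k(|y|)\rangle\,P_k(x,y),\tag{2.3}$$

where $\varphi=\bigoplus_k\varphi_k$ is a continuous curve in a Hilbert space. We write $K^{(k)}$ for the $k$th summand and $a_k(r):=\|\varphi_k(r)\|^2$.

Let $\hat\sigma_n(s)$ be the coefficients of $\sigma(s\,\cdot)$ in the orthonormal Hermite basis. If $u,u'$ are centered and jointly Gaussian, with standard deviations $s,s'>0$ and covariance $q$, then

$$\mathbb E\,\sigma(u)\sigma(u')=\sum_{n\ge0}\hat\sigma_n(s)\hat\sigma_n(s')\Big(\frac q{ss'}\Big)^n.\tag{2.4}$$

In particular, with $s^2=g^2+b^2$,

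$$\kappa(t)=\frac1{\mathbb E\,\sigma(s\xi)^2}\sum_{n\ge0}\hat\sigma_n(s)^2\Big(\frac{g^2t+b^2}{s^2}\Big)^n.\tag{2.5}$$

**Lemma 2.3.** *The plain kernel $K_L$ is isotropic, and its curve $\varphi$ is Lipschitz. If $\sigma$ is smooth and each derivative of positive order is bounded, then the same holds for $\varphi$.*

*Proof.* Series in the $P_k$ whose coefficients are positive semidefinite kernels in $(|x|,|y|)$ are closed under products, under multiplication by $\omega(|x|)\omega(|y|)$, and under sums that converge on the diagonal. Thus (2.4) gives the expansion (2.3) by induction.

For a unit vector $e$, we have $\langle\varphi(r),\varphi(r')\rangle=K_L(re,r'e)$. So $\varphi$ is isometric to the curve $r\mapsto\sigma(u(re))$ in $L^2$, where $u$ has covariance $g^2K_{L-1}+b^2$. The Lipschitz property follows by induction.

For the last claim, suppose inductively that $r\mapsto u(re)$ is smooth in $L^2$ with bounded derivatives. Since the process is Gaussian, this holds in every $L^q$ with $q<\infty$. The chain rule and Hölder's inequality give the same property for $\sigma(u(re))$. ∎

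**Lemma 2.4.** *If $K$ is isotropic and $\sum_{k\ge1}a_k(r)>0$ for all $r>0$, then $m_j(K)\ge c'j^{-\alpha}$. Hence $1\le\beta(K)\le\alpha$.*

*Proof.* Choose $k\ge1$ and a unit vector $v$ such that $\omega(x):=\langle\varphi_k(|x|),v\rangle\,\bar x_1^{k-1}/|x|$ is not almost surely zero. Since $P_1\succeq\bar x_1\bar y_1$, we have $K\succeq\omega(x)\langle x,y\rangle\omega(y)$.

By sign symmetry, the covariance operator of the last kernel is diagonal, with entries $\int\omega^2x_i^2\,d\mu$. The function $\omega^2$ is bounded below by a positive constant on a fixed set of positive measure. Each $x_i/\sqrt{\lambda_i}$ is standard normal, so the entries are at least $c'\lambda_i$. Finally, $\beta(K)\ge1$ because the trace is finite. ∎

### 2.3 The Mehler kernel

For $\tau>0$ and $0<z\le1$, define

$$M_{\tau,z}(x,y):=e^{-\tau(|x|^2+|y|^2)/2+z\tau\langle x,y\rangle}=\sum_{k\ge0}z^k\sqrt{w_k(\tau|x|^2)\,w_k(\tau|y|^2)}\;P_k(x,y).\tag{2.6}$$

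The kernel $M_\tau:=M_{\tau,1}$ is the Gaussian kernel, whose spectrum under a Gaussian measure is classical (Zhu et al., 1998).

**Proposition 2.5.** *For $1/\alpha<p<1$ and $0<z\le1$, the quantity $Z_p(M_{\tau,z},\mu)$ is locally bounded in $\tau$, and*

$$\log Z_p(M_{\tau,z},\mu)=\big(p\Psi(p,z)+o(1)\big)(c\tau)^{1/\alpha}\qquad(\tau\to\infty).$$

*Proof.* By Mehler's formula, the eigenvalues of $e^{-a(x^2+y^2)+2a'xy}$ on $L^2(\mathbb R)$, for $a>a'>0$, form a geometric sequence with ratio $e^{-v}$, where $\cosh v=a/a'$.

Put $t_i=\tau\lambda_i$. The $i$th coordinate factor of $M_{\tau,z}$ has trace $(1+2(1-z)t_i)^{-1/2}$. Its ratio $e^{-v_i}$ satisfies $2z\cosh v_i-2=1/t_i$. Finite products of these factors converge to $M_{\tau,z}$ in Hilbert–Schmidt norm. The eigenvalues of $M_{\tau,z}$ are therefore

$$e^{-\sum_i\gamma_iv_i}\prod_i\frac{1-e^{-v_i}}{\sqrt{1+2(1-z)t_i}},$$

indexed by the finitely supported sequences $\gamma$ of nonnegative integers. Their superlevel sets are anisotropic total degree sets, of the kind counted by Adcock et al. (2024) for Gaussian Sobolev weights. Summing over $\gamma$ gives

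$$\log Z_p=\sum_if_p(v_i)-\frac p2\sum_i\log(1+2(1-z)t_i),\qquad f_p(v):=\log\frac{(1-e^{-v})^p}{1-e^{-pv}}.\tag{2.7}$$

In both sums, the summand is a nonnegative nondecreasing function of $t_i$. It is $O(t_i^p)$ at zero and $O(\log t_i)$ at infinity. This proves local boundedness and shows that finitely many indices contribute only $O(\log\tau)$.

Now compare the sums with integrals in $u=i/(c\tau)^{1/\alpha}$. After division by $(c\tau)^{1/\alpha}$, (2.7) converges to

$$\int_0^\infty f_p\Big(\operatorname{arcosh}\frac{2+u^\alpha}{2z}\Big)du-\frac p2\int_0^\infty\log\big(1+2(1-z)u^{-\alpha}\big)\,du.\tag{2.8}$$

The second integral equals $\pi(2-2z)^{1/\alpha}/\sin(\pi/\alpha)$. In the first, write $f_p(v)=\int_v^\infty(-f_p')$, where $-f_p'(v)=p/(e^{pv}-1)-p/(e^v-1)\ge0$, and apply Tonelli's theorem. The result is $p\Psi(p,z)$. ∎

From (1.1), $\Psi$ is continuous, strictly decreasing in $p$ and strictly increasing in $z$. It tends to infinity as $p\downarrow1/\alpha$. Also $\Psi(1,z)\le0$, with equality only at $z=1$. For fixed $p<1$, it is positive at $z=1$ and negative for small $z$. Consequently, the equation

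$$\Psi(p,z_p)=0$$

defines an increasing bijection $p\mapsto z_p$ from $(1/\alpha,1)$ onto $(0,1)$.

Differentiation under the integral in (2.8) shows that $\Psi$ is $C^1$ on $(1/\alpha,1)\times(0,1)$. By (1.1), $\partial_p\Psi<0<\partial_z\Psi$ there. Thus $z_p$ is differentiable with positive derivative.

## 3 Normalized networks

### 3.1 Dot-product kernels and main result

Define $B(1):=1$, $B(\infty):=\alpha$ and $B(1/z_p):=1/p$. The function $B$ is continuous and strictly increasing on $[1,\infty]$. For $1<\rho<\infty$, the number $\beta=B(\rho)$ is the solution of

$$\int_0^\infty(\cosh v-\rho)_+^{1/\alpha}\Big(\frac1{e^{v/\beta}-1}-\frac1{e^v-1}\Big)dv=\frac{\pi(\rho-1)^{1/\alpha}}{2\sin(\pi/\alpha)}.\tag{3.1}$$

**Theorem 3.1 (Exponent of a dot-product kernel).** *Let $K=\sum_ka_kP_k$ be nonconstant, with $a_k\ge0$ and $\sum_ka_k<\infty$. Let $\rho$ be the radius of convergence of $\sum_ka_kt^k$. Then $\beta(K)=B(\rho)$.*

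The theorem rests on the exact growth rate of $Z_p(P_k,\mu)$.

**Proposition 3.2.** *For $1/\alpha<p<1$, each $Z_p(P_k,\mu)$ is finite, and*

$$\lim_{k\to\infty}Z_p(P_k,\mu)^{1/k}=z_p^{-p}.$$

*Proof of Theorem 3.1.* By Lemma 2.1,

$$\sup_ka_k^pZ_p(P_k,\mu)\le Z_p(K,\mu)\le\sum_ka_k^pZ_p(P_k,\mu).$$

Since $\limsup_k a_k^{1/k}=1/\rho$, the middle term is finite when $\rho z_p>1$ and infinite when $\rho z_p<1$. Together with Lemma 2.4, this proves the claim. ∎

For the proof of Proposition 3.2, put $Y_k(\tau):=Z_p(P_k,w_k(\tau|x|^2)\mu)$. Lemma 2.1 and (2.6) give

$$\sup_kz^{pk}Y_k(\tau)\le Z_p(M_{\tau,z},\mu)\le S_\tau(z):=\sum_kz^{pk}Y_k(\tau).\tag{3.2}$$

### 3.2 Lower bound

Let $N=(c\tau)^{1/\alpha}$. For $z<z'\le1$, the first inequality in (3.2) yields

$$S_\tau(z)\le\frac{Z_p(M_{\tau,z'},\mu)}{1-(z/z')^p}.$$

Proposition 2.5 and continuity of $\Psi$ then show that $N^{-1}\log S_\tau(z)\to p\Psi(p,z)$ for every $z\in(0,1)$.

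Apply Lemma 2.2 to the measures $\sum_kz_p^{pk}Y_k(\tau)\delta_k$. Here $F(h)=p\Psi(p,z_pe^{h/p})$, so $F(0)=0$ and $\eta:=F'(0)>0$. For $0<\varepsilon<\eta$ and large $N$, some $k\in[(\eta-\varepsilon)N,(\eta+\varepsilon)N]$ therefore satisfies $Y_k(\tau)\ge z_p^{-pk}e^{-o(N)}$.

Given a large integer $n$, choose $\tau$ such that $(\eta+\varepsilon)N=n$. Since $k\le n$ and $w_k\le1$, Lemma 2.1 gives

$$Z_p(P_n,\mu)\ge Y_k(\tau)\ge z_p^{-pn(\eta-\varepsilon)/(\eta+\varepsilon)}e^{-o(n)}.$$

Letting $\varepsilon\downarrow0$ proves the lower bound in Proposition 3.2. ∎

### 3.3 Upper bound

Fix $z<z_p$. We claim that

$$Y_k(\tau)\le Cz^{-pk}\min\{\tau^p,\tau^{-p}\}\qquad(k\ge1,\ \tau>0).\tag{3.3}$$

For $\tau\ge\tau_0$, this follows from (3.2) and Proposition 2.5, because $\Psi(p,z)<0$. For $\tau\le\tau_0$, we have

$$w_k(\tau r^2)\le(\tau/\tau_0)\,e^{\tau_0r^2}w_k(\tau_0r^2).$$

Using (2.2), and then (3.2) for $\mu'$, we obtain $Y_k(\tau)\le C\tau^pz^{-pk}Z_p(M_{\tau_0,z},\mu')$. This proves (3.3).

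For each $x\ne0$, one of the numbers $t_n=(1+1/k)^n$, $n\in\mathbb Z$, satisfies $k\le t_n|x|^2\le k+1$. By (2.1),

$$\mu\le C\sqrt k\sum_{n\in\mathbb Z}w_k(t_n|x|^2)\,\mu .$$

Subadditivity and (3.3) give

$$Z_p(P_k,\mu)\le Ck^{p/2}\sum_{n\in\mathbb Z}Y_k(t_n)\le Ck^{1+p/2}z^{-pk}.$$

Letting $z\uparrow z_p$ completes the proof of Proposition 3.2. ∎

### 3.4 Dependence on depth

As $\rho\downarrow1$, we have $B(\rho)\downarrow1$. Divide (3.1) by $\beta-1$ and apply dominated convergence to the left-hand side. This gives

$$B(\rho)-1\sim C_\alpha(\rho-1)^{1/\alpha},\qquad C_\alpha:=\frac{\pi}{\sin(\pi/\alpha)\int_0^\infty v(\cosh v-1)^{1/\alpha-1}dv}.\tag{3.4}$$

For example, $C_2=\sqrt2/\pi$. In the next theorem, $\kappa(t)$ is defined for all $t\ge0$ by its series and may be infinite.

**Theorem 3.3 (Depth law for normalized networks).** *Let $\rho_L$ be the radius of convergence of $\kappa^{\circ L}$. Then $\beta_L:=\beta(\bar K_L)=B(\rho_L)$. If $\rho_1=1$, all $\beta_L$ equal $1$. If $\rho_1=\infty$, they all equal $\alpha$.*

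*Suppose that $1<\rho_1<\infty$, and put $\chi=\kappa'(1)$. Then*

$$\rho_{L+1}=\sup\{t\ge0:\kappa(t)<\rho_L\},\qquad 1<\beta_{L+1}\le\beta_L<\alpha,$$

*and the following hold.*

(a) *Ordered phase. If $\chi<1$, then $\beta_L\to B(\rho_\infty)>1$, where $\rho_\infty:=\sup\{t\ge0:\kappa(t)\le t\}$.*

(b) *Edge of chaos. If $\chi=1$, then $\beta_L$ decreases strictly and*

$$\beta_L-1\sim C_\alpha\Big(\frac2{\kappa''(1)L}\Big)^{1/\alpha}.$$

(c) *Chaotic phase. If $\chi>1$, then $\beta_L$ decreases strictly and $\chi^{L/\alpha}(\beta_L-1)$ has a finite positive limit.*

*Proof.* The first statement is Theorem 3.1. All coefficients are nonnegative, so the series of $\kappa^{\circ L}$ at $t\ge0$ equals the $L$th iterate of $\kappa$ at $t$, with the convention $\kappa(\infty)=\infty$. Thus $\rho_L=\sup\{t:\kappa^{\circ L}(t)<\infty\}$. This gives the two extreme cases, the recursion, and $\rho_{L+1}\le\rho_L$.

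Let $1<\rho_1<\infty$. Then $\kappa$ is analytic near $1$, with $\kappa(1)=1$, so every $\rho_L$ exceeds $1$. It is not a polynomial, so it is strictly convex on $(0,\rho_1)$.

If $\kappa(t)\le t$, all iterates at $t$ are finite. If $t>\rho_\infty$, convexity shows that each iteration multiplies the distance from $1$ by at least $(\kappa(t)-1)/(t-1)>1$. The iterates then pass $\rho_1$ and become infinite. Hence $\rho_L\to\rho_\infty$. Since $\rho_\infty>1$ exactly when $\chi<1$, this proves (a).

If $\chi\ge1$, then $\kappa(t)>t$ for $t>1$. The function $\kappa$ is left-continuous by monotone convergence, so $\rho_{L+1}<\rho_L$ and $\kappa(\rho_{L+1})=\rho_L$. The numbers $\varepsilon_L=\rho_L-1\to0$ satisfy

$$\varepsilon_L=\chi\varepsilon_{L+1}+\tfrac12\kappa''(1)\varepsilon_{L+1}^2+O(\varepsilon_{L+1}^3).$$

For $\chi=1$, this gives $1/\varepsilon_{L+1}-1/\varepsilon_L\to\kappa''(1)/2$. For $\chi>1$, the $\varepsilon_L$ are summable and $\varepsilon_L/\varepsilon_{L+1}=\chi(1+O(\varepsilon_{L+1}))$, so $\chi^L\varepsilon_L$ has a finite positive limit. Now apply (3.4). ∎

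### 3.5 Discussion

To find $\rho_1$, differentiate (2.4) in the covariance $q=g^2t+b^2$. The $j$th derivative is $\mathbb E\,\sigma^{(j)}(u)\sigma^{(j)}(u')$. For erf and $j=1$, this Gaussian integral is a multiple of $((1+2s^2)^2-4q^2)^{-1/2}$. For GELU, $\sigma''(u)$ is a multiple of $(2-u^2)e^{-u^2/2}$, and $j=2$ gives a nonzero polynomial in $q$ times $((1+s^2)^2-q^2)^{-5/2}$. The nearest branch points give

$$\rho_1=1+\frac1{2g^2}\quad\text{for erf},\qquad\rho_1=1+\frac1{g^2}\quad\text{for GELU}.$$

All three phases occur for erf, since $\chi>1$ at $b=0$ and $\chi\to0$ as $b\to\infty$. Appendix A shows that both activations produce a two-sided power law at every depth:

$$m_j(\bar K_L)=j^{-B(\rho_L)+o(1)}.\tag{3.5}$$

For the sine, $\kappa$ is a multiple of $\sinh(g^2t+b^2)$, so $\rho_1=\infty$. In general, $\rho_1>1$ forces geometric decay of $\hat\sigma_n(s)$. Then $\sigma(s\,\cdot)$ is the image of an $L^2$ function under the Ornstein–Uhlenbeck semigroup, and hence is entire. Therefore $\rho_1=1$ for tanh, sigmoid, softplus, SiLU and ReLU.

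The proof also indicates why normalization matters. In Section 3.2, degree $k$ is paired with $\tau\asymp k^\alpha$. This corresponds to the rare inputs with $|x|^2\asymp k^{1-\alpha}$. Normalization magnifies them, and their contribution to $Z_p(P_k,\mu)$ grows exponentially in $k$.

## 4 Plain networks

### 4.1 Jacobian gains and main result

**Assumption 4.1.** The activation is smooth, and each derivative of positive order is bounded. For some $T>0$, the number

$$A:=\limsup_{j\to\infty}\Big(\frac{\|\sigma^{(j)}\|_\infty^2}{(j!)^\alpha}\Big)^{1/j}\in[0,\infty]$$

is unchanged when the supremum norm is replaced by the norm of $L^2([-T,T])$.

The last condition is automatic when $A=0$. We verify it for other activations in Section 4.3.

For $|x|=r>0$, let $s_l(r)^2:=g^2K_{l-1}(x,x)+b^2$ be the variance entering layer $l$. Define

$$J_l(r):=g^{2l}\prod_{i=1}^{l-1}\mathbb E\,\sigma'(s_i(r)\xi)^2,\qquad G_L:=\max_{1\le l\le L}\ \sup_{r>0}J_l(r).$$

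The functions $J_l$ are positive, continuous and bounded. They are the mean squared derivatives of the preactivations in a unit direction orthogonal to $x$.

**Theorem 4.2 (Depth law for plain networks).** *Let Assumption 4.1 hold and let $L\ge1$. Then $\beta(K_L)=\alpha$ if $A=0$, and $\beta(K_L)=1$ if $A=\infty$. If $0<A<\infty$, then $\beta(K_L)$ is the unique $\beta\in(1,\alpha)$ with*

$$\Psi(1/\beta,1)=\alpha\,(cAG_L)^{-1/\alpha}.$$

### 4.2 Proof of Theorem 4.2

For an isotropic kernel, put

$$D_j(r):=r^{-2j}\sum_{k\ge j}\frac{k!}{(k-j)!}\,a_k(r),\qquad A_K(r):=\limsup_{j\to\infty}\Big(\frac{D_j(r)}{(j!)^\alpha}\Big)^{1/j}.$$

Thus $D_j$ is the $j$th derivative of $K$ in $\langle x,y\rangle$, taken at $x=y$ with the norms fixed. Also put

$$A_p:=\frac1c\Big(\frac\alpha{\Psi(p,1)}\Big)^\alpha .$$

As $p$ runs through $(1/\alpha,1)$, this number increases continuously from $0$ to $\infty$. We will show that

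$$Z_p(K_L,\mu)=\infty\ \text{ if }AG_L>A_p,\qquad Z_p(K_L,\mu)<\infty\ \text{ if }AG_L<A_p.\tag{4.1}$$

Together with Lemma 2.4, this proves the theorem. That lemma applies because $D_1>0$, by (4.2) below.

#### 4.2.1 Propagation of derivatives

The following lemma is a version of the principle that compositions of factorially divergent series are governed by their extreme terms; compare Bender (1975).

**Lemma 4.3.** *Let $K=K_L$.*

(i) *$A_K(r)\ge AJ_l(r)$ for all $r>0$ and $l\le L$.*

(ii) *For every $A'>AG_L$, there is $C$ such that $D_j(r)\le CA'^j(j!)^\alpha$ for all $j\ge1$ and $r>0$.*

*Proof.* Fix $r$. Let $\mathcal D_l(\zeta)=\sum_{j\ge1}D_j(r)\zeta^j/j!$ be the formal series associated with $K_l$, so that $\mathcal D_0=\zeta$. Write (2.4) on the sphere of radius $r$, and substitute $1+\zeta/r^2$ for $\langle\bar x,\bar y\rangle$. Using

$$\sum_{n\ge m}\frac{n!}{(n-m)!}\hat\sigma_n(s)^2=s^{2m}\,\mathbb E\,\sigma^{(m)}(s\xi)^2,$$

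we obtain

$$\mathcal D_l=\sum_{m\ge1}\frac{\mathbb E\,\sigma^{(m)}(s_l\xi)^2}{m!}\,(g^2\mathcal D_{l-1})^m.\tag{4.2}$$

All rearrangements involve nonnegative terms. The linear coefficient of $g^2\mathcal D_{l-1}$ is $J_l(r)$.

For (i), keep the term $m=j$ at layer $l$ and the term $m=1$ at all later layers. This gives $D_j(r)\ge c'J_l(r)^j\|\sigma^{(j)}\|_{L^2([-T,T])}^2$, with $c'$ independent of $j$.

We prove (ii) by induction on the layer, for all $A'>AG_L$ at once. Put $\gamma=\alpha-1$ and $a=A'/G_L>A$, and write $g^2\mathcal D_{l-1}=\sum_ju_j\zeta^j$. Then, uniformly in $r$,

$$au_1\le A',\qquad au_j\le C_1A'^j(j!)^\gamma,\qquad\frac{\|\sigma^{(m)}\|_\infty^2}{m!}\le Ca^m(m!)^\gamma .$$

The $j$th coefficient of $\mathcal D_l$ is therefore at most

$$CA'^j\sum_{m=1}^j\ \sum_{\substack{j_1+\dots+j_m=j\\ j_i\ge1}}C_1^{\,h}\,(m!\,j_1!\cdots j_m!)^\gamma,\tag{4.3}$$

where $h$ is the number of parts $j_i\ge2$.

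Choosing one element from each part shows that $\prod_ij_i\le\binom jm$. A multinomial coefficient with $h$ nonzero parts is at least $h!$. Hence

$$m!\prod_ij_i!\le j!\,\frac{\prod_i(j_i-1)!}{(j-m)!}\le\frac{j!}{h!}.$$

A composition of $j$ is determined by the first and last positions of its parts of size at least two. So at most $\binom j{2h}$ compositions have $h$ such parts. Since $\gamma>0$, we have $C_1^h(h!)^{-\gamma}\le C_\varepsilon\varepsilon^{2h}$ for every $\varepsilon>0$. Thus (4.3) is at most $CC_\varepsilon((1+\varepsilon)A')^j(j!)^\gamma$. As $A'>AG_L$ and $\varepsilon>0$ were arbitrary, this closes the induction. ∎

#### 4.2.2 Lower bound

We first show that restricting the radius does not destroy the growth found in Proposition 2.5.

**Lemma 4.4.** *Fix $1/\alpha<p<1$, $r>0$ and $0<\varepsilon<1$. Put $I=[r,(1+\varepsilon)r]$ and $\tau_k=k/((1+\varepsilon)^3r^2)$. For all large $k$ and all Borel sets $E\subset I$ with $|E|\ge k^{-2}$,*

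$$\log Z_p(P_k,\mu_E)\ge p\,(\Psi(p,1)-\varepsilon)(c\tau_k)^{1/\alpha}.$$

*Proof.* Let $\nu_n$ be the law of the coordinates $x_{>n}=(x_i)_{i>n}$, and let $U=\{|x_{>n}|\le r/2\}$. We claim that there is $n\ge2$ with

$$Z_p(M_\tau,\nu_n|_U)\ge\tfrac12Z_p(M_\tau,\nu_n)\qquad\text{for all }\tau>0.\tag{4.4}$$

For $0<t<1/(2\lambda_{n+1})$, put $\Delta=\prod_{i>n}(1-2t\lambda_i)^{-1/2}$. Then $\nu_n|_{U^c}\le e^{-tr^2/4}\Delta\,\nu_n'$, where $\nu_n'$ is Gaussian with variances $\lambda_i/(1-2t\lambda_i)$.

For $z=1$, the derivative of $f_p(v_i)$ in (2.7) with respect to $\log\lambda_i$ is $-f_p'(v_i)\tanh(v_i/2)$. It is at most $1/2$, because $-f_p'(v)\le1/v$. Hence $Z_p(M_\tau,\nu_n')\le\Delta Z_p(M_\tau,\nu_n)$, and

$$Z_p(M_\tau,\nu_n|_{U^c})\le e^{-ptr^2/4}\Delta^2Z_p(M_\tau,\nu_n).$$

Choose $t$ so that the exponential equals $1/4$, and then $n$ so that $\Delta^2\le2$. Subadditivity gives (4.4).

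Next, fix $x_{>n}\in U$ and $x_2,\dots,x_n$ with $x_2^2+\dots+x_n^2\le r^2/4$. The equation $|x|=s\in I$ has a solution $x_1(s)\in(0,2r]$ with $x_1'(s)\ge1$. The density of $x_1$ is bounded below on this range. So the projection of $\mu_E$ onto $x_{>n}$ dominates $c'|E|\,\nu_n|_U$.

By Lemma 2.1(ii), we may discard the factor of $M_\tau$ that depends on the first $n$ coordinates. Then (4.4) and Proposition 2.5, applied to $\nu_n$, give

$$Z_p(M_\tau,\mu_E)\ge c'|E|^p\exp\big((p\Psi(p,1)-o(1))(c\tau)^{1/\alpha}\big).\tag{4.5}$$

Now take $\tau=\tau_k$ and $\tau'=(1+\varepsilon)\tau$. For $s\in I$ we have $\tau's^2\le k$. Thus, for $l>k$,

$$\frac{w_l(\tau s^2)}{w_l(\tau's^2)}=\frac{e^{(\tau'-\tau)s^2}}{(1+\varepsilon)^l}\le e^{-\eta l},\qquad\eta:=\log(1+\varepsilon)-\frac\varepsilon{1+\varepsilon}>0 .$$

Splitting (2.6) at degree $k$ and using Lemma 2.1, we get

$$Z_p(M_\tau,\mu_E)\le(k+1)Z_p(P_k,\mu_E)+Z_p(M_{\tau'},\mu)\sum_{l>k}e^{-p\eta l}.$$

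The last term is $\exp(O(k^{1/\alpha})-p\eta k)$, which tends to zero because $\alpha>1$. Comparison with (4.5) proves the lemma. ∎

**Proposition 4.5.** *If $K$ is isotropic, $1/\alpha<p<1$ and $Z_p(K,\mu)<\infty$, then $A_K(r)\le A_p$ for almost every $r>0$.*

*Proof.* With the notation of Lemma 4.4, let

$$E_k:=\{s\in I:a_k(s)\ge\exp(-(\Psi(p,1)-2\varepsilon)(c\tau_k)^{1/\alpha})\}.$$

If $k$ is large and $|E_k|\ge k^{-2}$, then Lemmas 2.1 and 4.4 give

$$Z_p(K,\mu)\ge Z_p(P_k,a_k(|x|)\mu)\ge\exp(p\varepsilon(c\tau_k)^{1/\alpha}).$$

This can hold for only finitely many $k$. By the Borel–Cantelli lemma, almost every $s\in I$ lies in finitely many $E_k$.

Cover $(0,\infty)$ by countably many such intervals, and let $\varepsilon\downarrow0$ along a sequence. For almost every $s$ and every $0<\theta<c^{1/\alpha}\Psi(p,1)$, we obtain $\sum_ka_k(s)e^{\theta(k/s^2)^{1/\alpha}}<\infty$. Since $y^je^{-y}\le j!$, it follows that

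$$D_j(s)\le\sum_k(k/s^2)^ja_k(s)\le C\sup_{\tau>0}\tau^je^{-\theta\tau^{1/\alpha}}\le C(\alpha/\theta)^{\alpha j}(j!)^\alpha .$$

Let $\theta\uparrow c^{1/\alpha}\Psi(p,1)$. ∎

If $AG_L>A_p$, then Lemma 4.3(i) and continuity of $J_l$ give $A_K(r)>A_p$ on an interval. This proves the first half of (4.1).

#### 4.2.3 Upper bound

Let $K=K_L$ and fix $A'$ with $AG_L<A'<A_p$. In a deep network, the radial kernels in (2.3) can have infinite rank. The next lemma reduces them to their size, at the cost of an arbitrarily small loss in the power.

**Lemma 4.6.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. If $k\ge0$, $I\subset(0,\infty)$ is an interval of length at most one, and $a=\sup_Ia_k$, then*

$$Z_p(K^{(k)},\mu_I)\le C(a+a^{1-\varepsilon})^pZ_p(P_k,\mu_I).$$

*Proof.* Expand $\varphi_k=\sum_{n\ge0}v_nT_n$ in the Chebyshev polynomials of $I$, so that $|T_n|\le1$ and $\|v_n\|\le2\sqrt a$. Lemma 2.3 and integration by parts in the cosine coefficients give $\|v_n\|\le C_mn^{-m}$ for all $m,n\ge1$, uniformly in $k$ and $I$. Interpolating between the two bounds,

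$$\|v_n\|^2\le C(a+a^{1-\varepsilon})(n+1)^{-2m\varepsilon}.$$

By the Cauchy–Schwarz inequality,

$$\langle\varphi_k(r),\varphi_k(r')\rangle\preceq2\sum_n(n+1)^2\|v_n\|^2T_n(r)T_n(r').$$

Multiply by $P_k$, apply Lemma 2.1(i), and choose $m$ with $p(2m\varepsilon-2)>1$. ∎

By subadditivity, it suffices to partition the radii into intervals for each $k$, and to sum the bounds of Lemma 4.6. We use three regions, defined by a small $\delta\in(0,1)$ and a large $k_0\ge1$. By (2.2),

$$\mu_{(R-1,R]}\le Ce^{-\tau_0(R-1)^2}\mu'\qquad(R=1,2,\dots).\tag{4.6}$$

*Low degrees: $k<k_0$.* On $(R-1,R]$ we have $a_k\le CR^2$. The sum over $R$ converges by (4.6) and Proposition 3.2, applied to $\mu'$.

*Small radii: $k\ge k_0$ and $r^2\le\delta k^{1-\alpha}$.* Lemma 4.3(ii) gives

$$a_k(r)\le r^{2k}D_k(r)/k!\le C(\delta A')^k .$$

Use Lemma 4.6 with $\varepsilon=1/2$. By Proposition 3.2, $Z_p(P_k,\mu)\le C^k$. The sum over $k$ therefore converges for small $\delta$. Fix such a $\delta$.

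*Remaining radii: $k\ge k_0$ and $r^2>\delta k^{1-\alpha}$.* Let $r\in(R-1,R]$. Choose the largest $\tau\in R^{-2}\mathbb N_0$ for which

$$y+n\le k,\qquad\text{where }y:=\tau r^2,\quad n:=(\tau/A')^{1/\alpha}.$$

For fixed $k$ and $R$, this choice is monotone in $r$. Its level sets are the intervals $I$ of our partition.

Put $j=\lfloor n\rfloor$. One grid step increases $y$ by at most $1$ and $n$ by at most $A'^{-1/\alpha}$. Hence

$$0\le k-j-y\le C_0:=2+A'^{-1/\alpha}.\tag{4.7}$$

For $k\ge3C_0$, either $y\ge k/3$ or $n\ge k/3$. In the second case, $y=A'n^\alpha r^2\ge3^{-\alpha}A'\delta k$. Thus $y\ge c_\delta k$ in both cases, for some $c_\delta>0$. Fix $k_0\ge\max\{3C_0,1/c_\delta\}$, so that $y\ge1$.

The definition of $D_j$ gives

$$a_k(r)\le r^{2j}D_j(r)\frac{(k-j)!}{k!}=\frac{D_j(r)}{\tau^j}\,\frac{w_k(y)}{w_{k-j}(y)}.$$

By Lemma 4.3(ii), the bound $D_0\le CR^2$ and (2.1),

$$\frac{D_j(r)}{\tau^j}\le CR^2\Big(\frac{j!}{n^j}\Big)^\alpha=CR^2\Big(\frac{e^{-n}}{w_j(n)}\Big)^\alpha\le CR^2k^{\alpha/2}e^{-\alpha n}.$$

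By (2.1) and (4.7), we also have $w_{k-j}(y)\ge c'k^{-1/2}$.

Let $W:=\inf_{r\in I}w_k(\tau r^2)$. On $I$, the variable $y$ varies by at most $C_0$, and $|\partial_y\log w_k(y)|\le1/c_\delta$. So $w_k(y)\le CW$ there. Using (2.1) once more,

$$a:=\sup_Ia_k\le C(kR)^Ce^{-\alpha n}W,\qquad W\ge c'k^{-1/2}e^{-n/c_\delta}.$$

Consequently,

$$a+a^{1-\varepsilon}\le C(kR)^C\,W\exp\big(-\alpha n+\varepsilon(\alpha+1/c_\delta)n\big).\tag{4.8}$$

On the other hand, (2.6), (4.6) and Proposition 2.5 for $\mu'$ give

$$W^pZ_p(P_k,\mu_I)\le Z_p(M_\tau,\mu_I)\le Ce^{-p\tau_0(R-1)^2}\exp\big(p(\Psi(p,1)+\varepsilon)(cA')^{1/\alpha}n\big).$$

The condition $A'<A_p$ means that $\Psi(p,1)(cA')^{1/\alpha}<\alpha$. For small $\varepsilon$, Lemma 4.6 and (4.8) therefore yield

$$Z_p(K^{(k)},\mu_I)\le C(kR)^Ce^{-p\tau_0(R-1)^2}e^{-c'\tau^{1/\alpha}}.$$

For given $R$ and $\tau$, (4.7) restricts $k$ to at most $CR^2(1+\tau)$. The sum over $k$, over $\tau\in R^{-2}\mathbb N$ and over $R$ converges. This proves the second half of (4.1), and with it Theorem 4.2. ∎

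### 4.3 Discussion

For erf and GELU, the Fourier transform of $\sigma''$ is a polynomial times a Gaussian. Hence $\|\sigma^{(j)}\|_\infty^2\le C^jj!$, and $A=0$ for every $\alpha>1$. The sine also has $A=0$. With Lemma 2.4, these activations give $m_j(K_L)=j^{-\alpha+o(1)}$ at every depth, for all $g$ and $b$.

Tanh, sigmoid, softplus and SiLU are holomorphic in a strip $|\operatorname{Im}u|<d$, with a singularity at $id$. Here $d=\pi/2$ for tanh and $d=\pi$ for the others. Their first derivatives are bounded on each narrower strip. Cauchy's estimates give $\|\sigma^{(j)}\|_\infty\le C_\varepsilon j!\,(d-\varepsilon)^{-j}$ for $j\ge1$. Conversely, $\limsup_j(|\sigma^{(j)}(0)|/j!)^{1/j}=1/d$, and

$$|\sigma^{(j)}(0)|\le\|\sigma^{(j)}\|_{L^2([0,1])}+\|\sigma^{(j+1)}\|_{L^2([0,1])}.$$

Thus Assumption 4.1 holds with $T=1$, and $A$ equals $\infty$, $d^{-2}$ or $0$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.

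For $\alpha=2$, which includes Brownian inputs, termwise integration in (1.1) gives

$$\Psi(p,1)=\sum_{n\ge1}\Big(\frac1{n^2p^2-1/4}-\frac1{n^2-1/4}\Big)=-\frac\pi p\cot\frac\pi{2p}.$$

The exponent at depth $L$ therefore solves

$$\beta\tan\frac{\pi(\beta-1)}2=\frac{2d}{\pi\sqrt{cG_L}}.\tag{4.9}$$

For tanh without biases, $|\sigma'|\le1=\sigma'(0)$ and $s_l(r)\to0$ as $r\to0$. So $G_L=\max\{g^2,g^{2L}\}$. At $\alpha=2$, depth has no effect when $g\le1$, whereas $\beta(K_L)-1\sim2g^{-L}/(\pi\sqrt c)$ when $g>1$.

Finally, (4.2) remains valid for ReLU if each expectation is read as the corresponding Hermite sum, which may be infinite. The sum for $m=2$ diverges, because $\sigma''$ is a point mass. Hence $D_j(r)=\infty$ for all $j\ge2$ and $r>0$, and Proposition 4.5 gives $\beta(K_L)=1$.

## 5 Learning curves

Let $K$ be $K_L$ or $\bar K_L$, and let $f$ be a centered Gaussian process with covariance $K$. This is the output of the random network with a Gaussian readout. We observe $n$ independent inputs $X_i\sim\mu$ and labels $y_i=f(X_i)+\varsigma\xi_i$, with independent standard normal $\xi_i$ and $\varsigma>0$. Let $\mathcal E(n)$ be the infimum of $\mathbb E\|f-\hat f\|_{L^2(\mu)}^2$ over all estimators.

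**Corollary 5.1.** *We have $\sup\{\eta:\mathcal E(n)=O(n^{-\eta})\}=1-1/\beta(K)$.*

*Proof.* Expand $f$ in the eigenfunctions $e_j$ of $K$. If all coefficients other than the $j$th are revealed, its posterior variance is $(m_j^{-1}+\varsigma^{-2}\sum_ie_j(X_i)^2)^{-1}$. Jensen's inequality gives the bound of Opper and Vivarelli (1999):

$$\mathcal E(n)\ge\sum_j\big(m_j^{-1}+n\varsigma^{-2}\big)^{-1}\ge\frac{\varsigma^2}{2n}\,\#\{j:m_j\ge\varsigma^2/n\}.$$

Thus $\mathcal E(n)=O(n^{-\eta})$ with $0<\eta<1$ implies $\beta(K)\ge1/(1-\eta)$.

For the converse, there is nothing to prove if $\beta(K)=1$. Otherwise fix $1<\beta'<\beta(K)$. Estimate the first $s$ coefficients by $n^{-1}\sum_iy_ie_j(X_i)\mathbf 1_{\{|X_i|\le\log n\}}$ and set the others to zero. Since $K(x,x)\le C(1+|x|^2)$, the total variance is $O(s\log^2n/n)$. The expected squared bias is $O(s^{1-\beta'}+1/n)$, by the Gaussian tail of $|X_i|$. Take $s=\lceil n^{1/\beta'}\rceil$ and let $\beta'\uparrow\beta(K)$. ∎

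For example, a plain erf teacher has optimal learning exponent $1-1/\alpha$ at every depth. For a normalized erf teacher at the edge of chaos, the exponent is asymptotic to $C_\alpha(2/(\kappa''(1)L))^{1/\alpha}$.

## 6 Conclusions

Whether a power law persists through a deep random network depends on normalization. In a normalized network, the exponent is a function of the radius of convergence of the kernel, and each layer updates that radius by an explicit recursion. For erf and GELU, this produces a strict loss at every layer outside the ordered phase. In a plain network, the derivatives of the activation decide whether the exponent is kept or lost. Depth matters only in the borderline case, and there only through the largest Jacobian gain.

## Appendix A. Proof of the two-sided law (3.5)

Call a series $\sum_ka_kt^k$ with $a_k\ge0$ and radius $\rho\in(1,\infty)$ *regular* if $(\sum_{l\ge k}a_l)^{1/k}\to1/\rho$. The corresponding upper limit is always at most $1/\rho$.

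*Step 1. A regular series gives $m_j(K)=j^{-B(\rho)+o(1)}$.* The upper bound is Theorem 3.1.

For each $\varepsilon>0$, the terms with $l>(1+\varepsilon)k$ are negligible in $\sum_{l\ge k}a_l$. So some $l\in[k,(1+\varepsilon)k]$ has $a_l\ge\rho^{-k-o(k)}$. A diagonal argument gives a sequence $k_n\uparrow\infty$ with $k_{n+1}/k_n\to1$ and $a_{k_n}^{1/k_n}\to1/\rho$.

Put $p=1/B(\rho)$. For $k$ in this sequence, let $\theta_i$ be the positive eigenvalues of $a_kP_k$. Apply Lemma 2.2 to $\sum_i\theta_i^p\delta_{\log\theta_i}$ with $N=k$. By Proposition 3.2, $F(h)=-(p+h)\log(\rho z_{p+h})$. Thus $F(0)=0$ and $E:=-F'(0)>0$.

It follows that $a_kP_k$ has at least $e^{p(E-\varepsilon)k-o(k)}$ eigenvalues in $[e^{-(E+\varepsilon)k},e^{-(E-\varepsilon)k}]$. Given a large $j$ and $\varepsilon<E/2$, take the first $k_n$ with $e^{p(E-2\varepsilon)k_n}\ge j$. Since $K\succeq a_{k_n}P_{k_n}$,

$$m_j(K)\ge j^{-(E+\varepsilon)/(p(E-2\varepsilon))-o(1)}.$$

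Now let $\varepsilon\downarrow0$.

*Step 2. If $\kappa$ is regular, then so are its iterates.* The series $\kappa^{\circ(L+1)}$ generates $S_V=U_1+\dots+U_V$, where the variables are independent, $V$ is generated by $\kappa^{\circ L}$, and each $U_i$ is generated by $\kappa$.

If $\rho_{L+1}=\rho_1$, use $\mathbb P(S_V\ge k)\ge\mathbb P(V\ge1)\,\mathbb P(U_1\ge k)$. Otherwise, $t=\rho_{L+1}\in(1,\rho_1)$ satisfies $\kappa(t)=\rho_L$. Put $m=t\kappa'(t)/\kappa(t)$. Cramér's theorem (Dembo and Zeitouni, 1998) gives $\mathbb P(S_n\ge nm)=(\kappa(t)t^{-m})^ne^{o(n)}$. With $n=\lceil k/m\rceil$, the induction hypothesis yields

$$\mathbb P(S_V\ge k)\ge\mathbb P(V\ge n)\,\mathbb P(S_n\ge nm)=t^{-k}e^{o(k)}.$$

*Step 3. For erf and GELU, $\kappa$ is regular.* By Section 3.5, $\kappa'$ for erf and $\kappa''$ for GELU are algebraic functions. If $b>0$, their only singularity on the circle of convergence is the branch point $\rho_1$. If $b=0$, they are functions of $t^2$, with a single dominant branch point at $t^2=\rho_1^2$.

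An algebraic function with a single dominant singularity $R>0$ has Taylor coefficients asymptotic to $Ck^{\gamma}R^{-k}$, for some $C\ne0$ and real $\gamma$ (Flajolet and Sedgewick, 2009, Chapters VI–VII). This gives regularity. Steps 1 and 2 now prove (3.5). ∎
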